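\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Steep Regularizers Slow Down Payoff-based Mirror Descent\\ in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strongly monotone games with Lipschitz pseudo-gradient, payoff-based gradient play has mean squared error $O(t^{-1/2})$ under one-point feedback and $O(t^{-1})$ under two-point feedback. Tatarenko and Kamgarpour suggested that mirror descent may have the same rates. We show that in general it does not. For the mirror-descent procedure of Bravo, Leslie and Mertikopoulos with any steep regularizer and any deterministic step sizes and sampling radii, the worst-case exponents are at most $2/5$ and $2/3$. On polytopes, the last iterate of the entropic method attains both exponents. For the Tsallis regularizer of order $q\in(1,2)$, the exact exponents on polytopes are $2/(4+q)$ and $2/(2+q)$. For these regularizers on an interval, and under a mild upper bound on the step sizes, a single two-player game shows that neither knowing the horizon nor averaging the iterates helps.
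\end{abstract}

\section{Introduction}

In payoff-based learning, a player observes values of her own cost and must find her equilibrium action from them. Bravo, Leslie and Mertikopoulos \cite{BLM} proposed to feed a randomized gradient estimate into mirror descent. Their procedure is specified by a regularizer on each action set. The Euclidean regularizer gives projected gradient play. Most other common choices are \emph{steep}, meaning that their gradient blows up at the boundary. The main example is the entropy, which gives exponential weights.

For strongly monotone games and the Euclidean regularizer, \cite{BLM} bounds the mean squared distance to the equilibrium after $t$ rounds by $O(t^{-1/3})$. Under smoothness assumptions, Tatarenko and Kamgarpour \cite{TK} obtained $O(t^{-1/2+\epsilon})$ with one cost evaluation per round and $O(t^{-1})$ with two. Drusvyatskiy, Fazel and Ratliff \cite{DFR} independently obtained the exponent $1/2$, and \cite{TK2} extends both exponents to strongly variationally stable equilibria. The barrier methods of \cite{Ba,Dong} also reach the exponent $1/2$, but they add to the barrier a smooth strongly convex term of growing weight. In their conclusion, the authors of \cite{TK} propose to check that the mirror-descent class has the same rates as their method. This paper addresses that question.

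The closest earlier work is by Azizian, Iutzeler, Malick and Mertikopoulos \cite{A1,A2}, who assume gradient feedback. They bound the local convergence rate in terms of the growth of the Bregman divergence near the solution, which they call the Legendre exponent. They also show that, with exact gradients, steep methods approach a boundary solution slowly when the operator vanishes there. We use both ideas. These results do not settle our question, since slow motion near the boundary can be offset by longer steps. One needs a lower bound that holds for every choice of steps. Bounds valid for all algorithms, such as that of \cite{Shamir}, cannot distinguish between regularizers.

Our lower bounds rest on a conflict between the interior and the boundary. To stay within distance $\eps$ of an interior equilibrium, a player needs steps of order at most $\eps^k$. Here $k=4$ for one-point and $k=2$ for two-point feedback. To come within $\eps$ of a boundary equilibrium, an entropic player may need steps that add up to $1/\eps$. This takes $\eps^{-(k+1)}$ rounds. One might try long steps first and short steps later, or average the iterates, as both devices help in stochastic approximation \cite{Ge,PJ}. In a game both can fail, because the fluctuations of one player can push another player away from her equilibrium.

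We prove the following for the procedure of \cite{BLM} and its two-point version, with deterministic step sizes and sampling radii.
\begin{enumerate}
\item For every steep regularizer, in every dimension, two quadratic games rule out all exponents above $2/(k+1)$ (Theorem~\ref{th:lower}).
\item On polytopes, the entropy ($q=1$) and the Tsallis regularizers ($1<q<2$) have the exact last-iterate rate $t^{-2/(k+q)}$, with game-dependent constants and no logarithmic gap (Theorems~\ref{th:lower} and~\ref{th:upper}). Thus no steep regularizer has a better exponent than the entropy.
\item For these regularizers on an interval, one two-player game forces this rate at every horizon. This holds for horizon-dependent parameters and weighted averages of the iterates, provided the steps obey the bound \eqref{eq:temp} (Theorem~\ref{th:horizon}).
\item For scalar actions, the Euclidean exponents can be approached uniformly over games if and only if the derivative of the regularizer is H\"older continuous of every order below one (Theorem~\ref{th:holder}).
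\end{enumerate}
\begin{center}
\begin{tabular}{lcc}
\hline
Regularizer & One-point & Two-point\\
\hline
Euclidean (upper bounds, \cite{TK,DFR}) & $t^{-1/2}$ & $t^{-1}$\\
Entropy on a polytope (exact) & $t^{-2/5}$ & $t^{-2/3}$\\
Tsallis of order $q$ on a polytope (exact) & $t^{-2/(4+q)}$ & $t^{-2/(2+q)}$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:problem} introduces the games and regularizers, and Section~\ref{sec:alg} describes the procedure. Section~\ref{sec:rate} contains the theorems and their proofs, and Section~\ref{sec:concl} concludes. Supporting statements are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

A game $\Gamma$ has $N\ge2$ players with action sets $A_i\subset\R^d$ and costs $J_i:\R^{Nd}\to\R$. We write $A=A_1\times\dots\times A_N$, and $M=(\nabla_{x_i}J_i)_{i=1}^N$ for the pseudo-gradient.

\begin{assumption}\label{as:1}
Each $A_i$ is compact and convex and contains the closed unit ball.
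\end{assumption}
\begin{assumption}\label{as:2}
Each $J_i$ is continuously differentiable, and convex in $x_i$.
\end{assumption}
\begin{assumption}\label{as:3}
On $A$, the map $M$ is Lipschitz continuous and $\ip{M(x)-M(x')}{x-x'}\ge\nu\|x-x'\|^2$ for some $\nu>0$.
\end{assumption}

Every convex body satisfies Assumption~\ref{as:1} after translation and scaling. We call a game \emph{admissible} if it satisfies all three assumptions. It then has a unique Nash equilibrium $a^*$, characterized by $\ip{M(a^*)}{x-a^*}\ge0$ for all $x\in A$ (see \cite[Theorem 1]{TK}).

\begin{definition}[following \cite{BLM}]
A \emph{regularizer} is a continuous, strongly convex function $h_i:A_i\to\R$ with a continuous selection $\nabla h_i$ of subgradients on the set where subgradients exist. It is \emph{steep} if $\|\nabla h_i(x)\|\to\infty$ as $x$ approaches the boundary of $A_i$. Its divergence is
\[
D_i(x',x)=h_i(x')-h_i(x)-\ip{\nabla h_i(x)}{x'-x}.
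\]
\end{definition}

We put $h=\sum_ih_i$ and $D=\sum_iD_i$.

\begin{definition}
Let $A_i=\{x:\ell(x)\ge0\text{ for all }\ell\in\mathcal L_i\}$, where $\mathcal L_i$ is a finite set of nonconstant affine functions. The \emph{power regularizer of order} $q\in[1,2)$ is
\[
h_i(x)=\sum_{\ell\in\mathcal L_i}\psi_q(\ell(x)),\qquad
\psi_1(s)=s\log s,\qquad
\psi_q(s)=-\frac{s^{2-q}}{(q-1)(2-q)}\quad(q>1).
\]
\end{definition}

In all cases $\psi_q''(s)=s^{-q}$. On a simplex, $q=1$ gives the negative Shannon entropy and $q>1$ gives a negative Tsallis entropy.

\section{The Mirror-Descent Algorithm}\label{sec:alg}

A \emph{tuning} is a pair of deterministic sequences $\gamma_t>0$ and $\sigma_t\in(0,1/2]$. No monotonicity or summability is required. Starting from a fixed interior point $x_i(1)$, player $i$ does the following in round $t$.
\begin{enumerate}
\item She forms the \emph{state} $\mu_i(t)=(1-\sigma_t)x_i(t)$ and draws $u_i(t)$ uniformly from the unit sphere, independently of everything else.
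\item She plays $a_i(t)=\mu_i(t)+\sigma_tu_i(t)$, which lies in $A_i$.
\item She computes the one-point ($j=1$) or two-point ($j=2$) estimate
\[
m_i(t)=\frac d{\sigma_t}\,u_i(t)\cdot
\begin{cases}J_i(a(t)),&j=1,\\ J_i(a(t))-J_i(\mu(t)),&j=2.\end{cases}
\]
\item She sets $x_i(t+1)=\arg\min_{x\in A_i}\{\gamma_t\ip{m_i(t)}{x}+D_i(x,x_i(t))\}$.
\end{enumerate}
For $j=1$ this is the procedure of \cite{BLM}. For $j=2$ the second evaluation is at the joint state, as in \cite{TK}. Also as in \cite{TK}, the error is measured at the center of the sampling distribution:
\[
\Err_t(\Gamma)=\E\|\mu(t)-a^*\|^2 .
\]
Since $\E\|a(t)-a^*\|^2=\Err_t(\Gamma)+N\sigma_t^2$, our bounds on $\Err_t$ also hold for the played actions.

Call $y_i(t)=\nabla h_i(x_i(t))$ the \emph{score} of player $i$. Whenever $x_i(t+1)$ is interior,
\begin{equation}\label{eq:score}
y_i(t+1)=y_i(t)-\gamma_tm_i(t).
\end{equation}
For a steep regularizer this is always the case. To treat both kinds of feedback together, we set
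\[
(k,s_t)=\begin{cases}(4,\sigma_t),&j=1,\\ (2,1),&j=2,\end{cases}
\qquad b_t=\frac{\gamma_t}{s_t}.
\]
Thus $b_t$ is the size of a typical score increment. Let $\F_t$ be generated by $u(1),\dots,u(t-1)$, and put $r_t=\|x(t)-a^*\|$ and $D_t=D(a^*,x(t))$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend neither on time nor on the tuning. Note that $\|x(t)-\mu(t)\|\le C\sigma_t$.

The first lemma collects standard facts \cite{FKM,BLM}.

\begin{lem}\label{lem:basic}
In an admissible game, $\gamma_t\|m(t)\|\le Cb_t$ and
\begin{equation}\label{eq:mean}
\E[m_i(t)|\F_t]=\E\big[M_i\big(\mu_i(t)+\sigma_t\tilde u_i,\ \mu_{-i}(t)+\sigma_tu_{-i}(t)\big)\,\big|\,\F_t\big],
\end{equation}
where $\tilde u_i$ is an independent uniform point of the unit ball. In particular, $\|\E[m(t)|\F_t]-M(x(t))\|\le C\sigma_t$. Moreover,
\begin{equation}\label{eq:descent}
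D_{t+1}\le D_t+\xi_t-\tfrac\nu2\gamma_tr_t^2+C(\gamma_t\sigma_t^2+b_t^2),
\end{equation}
where $\E[\xi_t|\F_t]=0$ and $|\xi_t|\le Cb_tr_t$.
\end{lem}
The proof is given in Appendix~\ref{app:basic}.

\section{Convergence Analysis}\label{sec:rate}

\subsection{A Lower Bound for All Steep Regularizers}

Fix a unit vector $e\in\R^d$, with $e=1$ if $d=1$. Let $f_1(x_2)=1$ and $f_2(x_2)=\ip{e}{x_2}$. For $z\in A_1$, let $\Gamma_z$ be the game with costs
\[
J_1(x)=\tfrac12\|x_1-z\|^2+f_j(x_2),\qquad J_i(x)=\tfrac12\|x_i\|^2\quad(i\ge2).
\]
Here $a^*=(z,0,\dots,0)$ and $M(x)=x-a^*$, so $\Gamma_z$ also satisfies all assumptions of \cite{TK}. Omitting the time argument, we have
\begin{equation}\label{eq:test}
m_1=\begin{cases}
\frac d{\sigma}\big(1+\frac12\|\mu_1+\sigma u_1-z\|^2\big)u_1,&j=1,\\[2pt]
d\big(\ip{\mu_1-z}{u_1}+\frac\sigma2+\ip e{u_2}\big)u_1,&j=2.
\end{cases}
\end{equation}
Consequently,
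\begin{equation}\label{eq:noise}
\E[m_1(t)|\F_t]=\mu_1(t)-z,\qquad \Pr\{\gamma_t\|m_1(t)\|\ge cb_t\,|\,\F_t\}\ge c.
\end{equation}
For $j=2$, the second bound holds because $\ip e{u_2}$ is symmetric, nonzero almost surely, and independent of $u_1$. Further, the ball of radius $\sigma_t$ around $\mu_1(t)$ lies in $A_1$. Hence
\begin{equation}\label{eq:sigma}
\sigma_t^2\le\Err_t(\Gamma_v)\quad\text{for every boundary point $v$ of $A_1$.}
\end{equation}

A maximal monotone map on $\R^d$ is differentiable at almost every interior point of its domain \cite{Mignot}. We fix an interior point $p\in A_1$ at which $\nabla h_1$ is differentiable. Accuracy in $\Gamma_p$ limits the step sizes, whatever the regularizer.

\begin{prop}\label{prop:budget}
Let $\eps_t$ be nonincreasing with limit $0$. Suppose that $\Err_t(\Gamma_p)\le\eps_t^2$ and $\sigma_t\le\eps_t$ for all large $t$. Then, for all large $n$,
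\[
\sum_{n\le t<2n}\gamma_t\le C(1+n\eps_n^k),\qquad
\sum_{n\le t<2n}b_t^2\le C\eps_n^2(1+n\eps_n^k).
\]
The constant $C$ does not depend on the sequence $(\eps_t)$.
\end{prop}
The proof is given in Appendix~\ref{app:budget}.

Now fix a boundary point $v$ of $A_1$, and let
\[
G(r)=\inf\{\|\nabla h_1(x)\|: x\in\operatorname{int}A_1,\ \|x-v\|\le r\}.
\]

\begin{prop}\label{prop:steep}
A power regularizer of order $q$ is steep. For small $r$, it satisfies $G(r)\ge c\log(1/r)$ if $q=1$, and $G(r)\ge cr^{1-q}$ if $q>1$.
\end{prop}
The proof is given in Appendix~\ref{app:geom}.

\begin{theorem}\label{th:lower}
Let $h_1$ be steep. Take any tuning, and put $\Err_t=\max\{\Err_t(\Gamma_p),\Err_t(\Gamma_v)\}$.
\begin{enumerate}
\item[(a)] If $\eps_t>0$ is nonincreasing and $\sum_t\eps_t^{k+1}<\infty$, then $\Err_t>\eps_t^2$ for infinitely many $t$. In particular, $\limsup_t t^\theta\Err_t=\infty$ for every $\theta>2/(k+1)$.
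\item[(b)] If $h_1$ is a power regularizer of order $q$, then $\limsup_t t^{2/(k+q)}\Err_t\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Err_t\le\eps_t^2$ for all large $t$, where $\eps_t$ is nonincreasing with limit $0$. By \eqref{eq:sigma}, Proposition~\ref{prop:budget} applies. Let $t_0$ be a sufficiently large power of two, and consider the play in $\Gamma_v$. We split $m_1(t)$ in \eqref{eq:score} into its conditional mean $\mu_1(t)-v$ and a martingale difference. This gives, for $T>t_0$,
\[
\E\|y_1(T)\|\le\E\|y_1(t_0)\|+\sum_{t_0\le t<T}\gamma_t\eps_t+C\Big(\sum_{t_0\le t<T}b_t^2\Big)^{1/2}
\le C'+C\sum_{t_0\le t<T}(\gamma_t\eps_t+b_t^2).
\]
Here $C'$ is finite and may depend on the tuning and on $t_0$.

Split the last sum into blocks $[n,2n)$, with $n$ a power of two. By Proposition~\ref{prop:budget}, one block contributes at most
\[
C\eps_n(1+n\eps_n^k)\le C(n\eps_n^{k+1}+n^{-1/k}).
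\]
The inequality holds because either $n\eps_n^k\ge1$ or $\eps_n<n^{-1/k}$. The terms $n^{-1/k}$ are summable over powers of two. Also, $n\eps_n^{k+1}\le2\sum_{n/2<t\le n}\eps_t^{k+1}$ by monotonicity.

On the other hand, Markov's inequality gives $\|x_1(T)-v\|\le C\eps_T$ with probability at least $1/2$. Hence $\E\|y_1(T)\|\ge G(C\eps_T)/2$, and we obtain
\begin{equation}\label{eq:key}
G(C\eps_T)\le C'+C\sum_{t\le T}\eps_t^{k+1}.
\end{equation}
By steepness the left side tends to infinity, so the series diverges. This proves (a).

For (b), take $\eps_t=\eta t^{-1/(k+q)}$ and use Proposition~\ref{prop:steep}. If $q=1$, divide \eqref{eq:key} by $\log T$. If $q>1$, divide it by $T^{(q-1)/(k+q)}$. In both cases, letting $T\to\infty$ gives $c\eta^{1-q}\le C\eta^{k+1}$. So $\eta$ is bounded below by a positive constant that does not depend on the tuning.
\end{proof}

\subsection{Matching Upper Bounds on Polytopes}

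In this subsection the game is admissible, all players use power regularizers of order $q$, and
\begin{equation}\label{eq:tuning}
\eps_t=t^{-1/(k+q)},\qquad\gamma_t=\eps_t^k,\qquad\sigma_t=\eps_t/2 .
\end{equation}
This tuning uses no parameter of the game. It satisfies $b_t^2\le4\gamma_t\eps_t^2$.

We regard all constraints $\ell$ as functions on $\R^{Nd}$, and call $\ell$ \emph{active} if $\ell(a^*)=0$. Let $\varsigma(x)$ be the largest value $\ell(x)$ of an active constraint, with $\varsigma=0$ if there is none. Put $\beta=2/(2-q)$.

\begin{prop}\label{prop:geom}
For interior $x$, we have $\varsigma(x)^2\le CD(a^*,x)^\beta$ and $\min\{D(a^*,x),1\}^\beta\le C\|x-a^*\|^2$.
\end{prop}
The proof is given in Appendix~\ref{app:geom}.

\begin{prop}\label{prop:exp}
There is $\kappa>0$ such that $\sup_t\E\exp\big(\kappa\eps_t^{q-2}\min\{D_t,1\}\big)<\infty$.
\end{prop}
The proof is given in Appendix~\ref{app:exp}.

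Together with $r_t^2\le CD_t$, Proposition~\ref{prop:exp} gives only $\Err_t=O(\eps_t^{2-q})$. To reach $\eps_t^2$, we treat the motion along the face containing $a^*$ separately.

\begin{theorem}\label{th:upper}
Let the game be admissible and let all players use power regularizers of order $q\in[1,2)$ on polytopes. Under the tuning \eqref{eq:tuning}, $\mu(t)\to a^*$ almost surely, and
\[
\Err_t(\Gamma)=O\big(t^{-2/(k+q)}\big)
\]
with a constant that depends on the game.
\end{theorem}

\begin{proof}
Since $(2-q)\beta=2$, Proposition~\ref{prop:exp} implies
\begin{equation}\label{eq:tails}
\E\min\{D_t,1\}^\beta\le C\eps_t^2,\qquad
\Pr\{D_t>\delta\}\le C\exp(-\kappa\delta\eps_t^{q-2})\quad(0<\delta\le1).
\end{equation}
Almost sure convergence follows from the Borel--Cantelli lemma and $r_t^2\le CD_t$.

Let $V$ be the common kernel of the linear parts of the active constraints, and let $P$ be the orthogonal projection onto $V$. Then
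\[
\|(I-P)(x-a^*)\|\le C\varsigma(x)\quad(x\in A),\qquad PM(a^*)=0 .
\]
The inequality holds because these linear parts are jointly injective on $V^\perp$. The equality holds because small displacements of $a^*$ in any direction of $V$ stay in $A$.

Let $g$ be the sum of the terms of $h$ that belong to inactive constraints. It is smooth near $a^*$, and $P\nabla h=P\nabla g$. The operator $H=P\nabla^2g(a^*)|_V$ is positive definite on $V$, because the linear parts of all constraints span $\R^{Nd}$. Define
\[
\zeta_t=H^{-1}P\big(\nabla g(x(t))-\nabla g(a^*)\big)\in V,\qquad U_t=\tfrac12\ip{\zeta_t}{H\zeta_t},\qquad\varsigma_t=\varsigma(x(t)).
\]
If $V=\{0\}$, we take $\zeta_t=0$. By \eqref{eq:score}, $\zeta_{t+1}=\zeta_t-\gamma_tH^{-1}Pm(t)$, so
\begin{equation}\label{eq:U}
U_{t+1}\le U_t-\gamma_t\ip{\zeta_t}{m(t)}+Cb_t^2 .
\end{equation}

Fix a small $\delta\in(0,1]$ and suppose that $D_t\le\delta$, so that $r_t$ is small. Taylor's formula gives
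\[
\|\zeta_t-(x(t)-a^*)\|\le C(\varsigma_t+r_t^2).
\]
As $\varsigma_t\le Cr_t$, it follows that $U_t\le Cr_t^2$ and $r_t^2\le C(U_t+\varsigma_t^2)$. Using $\ip{\zeta_t}{M(a^*)}=0$, Assumption~\ref{as:3} and Lemma~\ref{lem:basic}, we get
\[
\ip{\zeta_t}{\E[m(t)|\F_t]}\ge\nu r_t^2-Cr_t(\varsigma_t+r_t^2+\sigma_t)\ge cU_t-C(\varsigma_t^2+\eps_t^2).
\]
With \eqref{eq:U} and Proposition~\ref{prop:geom}, this shows that on $\{D_t\le\delta\}$,
\begin{equation}\label{eq:fast}
\E[U_{t+1}|\F_t]\le(1-c\gamma_t)U_t+C\gamma_t\big(\min\{D_t,1\}^\beta+\eps_t^2\big).
\end{equation}

Take $T$ large and put $n=\lceil T/2\rceil$. Let $B_t$ be the event that $D_n,\dots,D_t\le\delta$, and let $\omega_t=\E[U_t\mathbf 1_{B_t}]$. Since $B_{t+1}\subset B_t$, inequalities \eqref{eq:tails} and \eqref{eq:fast} give
\[
\omega_{t+1}\le(1-c\gamma_t)\omega_t+C\gamma_t\eps_T^2\qquad(n\le t<T).
\]
We have $\omega_n\le C$ and $\sum_{n\le t<T}\gamma_t\ge c\eps_T^{-q}$. Therefore $\omega_T\le C\exp(-c\eps_T^{-q})+C\eps_T^2$. By \eqref{eq:tails} and a union bound, $\Pr(B_T^c)$ decays faster than any power of $T$. Hence
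\[
\E r_T^2\le C\omega_T+C\,\E\min\{D_T,1\}^\beta+C\Pr(B_T^c)\le C\eps_T^2 .
\]
The claim follows from $\|\mu(T)-x(T)\|\le C\eps_T$.
\end{proof}

\subsection{Known Horizon and Averaging}

Theorem~\ref{th:lower} concerns infinitely many rounds of one run. It does not cover tunings designed for a given horizon, or averaged iterates. For these we use a game in which the equilibrium problem of one player depends on the other.

Let $N=2$, $d=1$ and $A_1=A_2=[-1,1]$. Write $w=x_2-1$ and $\varrho=\sqrt{w^2+64x_1^2}$. The game $\Gamma^\star$ has costs
\[
J_1(x)=9x_1^2+f_j(x_2),\qquad J_2(x)=2w^2+w\varrho .
\]
The function $J_2$ is positively homogeneous of degree two in $(x_1,w)$ and smooth where $\varrho>0$. So it has a Lipschitz gradient. We have $M_1=18x_1$ and
\begin{equation}\label{eq:M2}
M_2=4w+\varrho+w^2/\varrho\ \ge\ 8|x_1|-4(1-x_2),
\end{equation}
with $M_2=0$ at $\varrho=0$. Where $\varrho>0$,
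\[
\partial_{x_2}M_2=4+3\frac w\varrho-\frac{w^3}{\varrho^3}\in[2,6],\qquad
|\partial_{x_1}M_2|=\frac{64|x_1|}\varrho\Big(1-\frac{w^2}{\varrho^2}\Big)\le8 .
\]
Since $18\alpha^2-8|\alpha\alpha'|+2\alpha'^2\ge\alpha^2+\alpha'^2$ for all real $\alpha,\alpha'$, the game is admissible with $\nu=1$. Its equilibrium is $a^*=(0,1)$. By \eqref{eq:M2}, a deviation of player~1 in either direction pushes player~2 inward.

We need a time-inhomogeneous variant of Hajek's drift bound \cite{Hajek}.

\begin{lem}\label{lem:drift}
Let $\delta\ge0$ and $b_t\in[0,K]$ be deterministic. Let $(W_t)$ be adapted, with $W_1\le0$ and $|W_{t+1}-W_t|\le C_0b_t$. Suppose that
\[
\E[W_{t+1}-W_t|\F_t]\le\delta-c_0b_t^2\quad\text{on }\{W_t>0\},
\]
where $c_0>0$. Then $\Pr\{W_t>C+t\delta\}\le1/6$ for all $t$, where $C$ depends only on $c_0$, $C_0$ and $K$.
\end{lem}
The proof is given in Appendix~\ref{app:drift}.

\begin{theorem}\label{th:horizon}
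In $\Gamma^\star$, let both players use $h_i(x)=\psi_q(1+x)+\psi_q(1-x)$ with $q\in[1,2)$. Fix the initial point and $K>0$. There is $c>0$ with the following property. For every $T\ge1$, every tuning with
\begin{equation}\label{eq:temp}
\gamma_t\le Ks_t^2\quad\text{for all }t,
\end{equation}
and all deterministic weights $\alpha_1,\dots,\alpha_T\ge0$ with sum one,
\[
\E\Big\|\sum_{t=1}^T\alpha_t\mu(t)-a^*\Big\|^2\ge c\,T^{-2/(k+q)} .
\]
In particular, $\Err_T(\Gamma^\star)\ge cT^{-2/(k+q)}$.
\end{theorem}

The tuning and the weights may depend on $T$. Condition \eqref{eq:temp} says that $\gamma_t/\sigma_t^2$ is bounded if $j=1$, and that $\gamma_t$ is bounded if $j=2$. It holds for \eqref{eq:tuning} and for the schedules in the rate theorems of \cite{BLM,TK}.

\begin{proof}
By \eqref{eq:temp}, $b_t\le K$ and $b_t^2\le K\gamma_t$. Let $\eps=\eps_0T^{-1/(k+q)}$, where $\eps_0\le1/8$ is a small constant with $x_2(1)\le1-\eps_0$. Put $R_t=\max\{\sigma_t,|\mu_1(t)|\}$, which equals $\E[|a_1(t)|\,|\F_t]$.

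\emph{Step 1: the drift of player 2.} If $x_2(t)\ge1-\eps$, then $1-\mu_2(t)\le\eps+\sigma_t$. So \eqref{eq:mean} and \eqref{eq:M2} give
\begin{equation}\label{eq:d2}
\E[y_2(t+1)-y_2(t)|\F_t]\le\gamma_t(4\eps+4\sigma_t-8R_t)\le4\gamma_t(\eps-R_t).
\end{equation}

\emph{Step 2: the fluctuations of player 1.} We have $\E[m_1(t)|\F_t]=18\mu_1(t)$. Also, $\gamma_t|m_1(t)|\ge b_t$ with conditional probability at least $1/2$. For $j=1$ this follows from $J_1\ge1$. For $j=2$ it follows from $m_1=18\mu_1+9\sigma u_1+u_1u_2$.

For $0<\eta\le1/8$, let $\phi_\eta(y)=\sqrt{y^2+\eta^2}$. This function is convex and $1$-Lipschitz. If $R_t\le2\eta$, then $|x_1(t)|\le4\eta\le1/2$, so $|y_1(t)|\le C\eta$. In that case $\phi_\eta''\ge c/\eta$ within distance $\eta$ of $y_1(t)$. By convexity, the first-order Taylor remainder for an increment $\Delta$ is then at least $c\min\{\Delta^2/\eta,|\Delta|\}$. In all other cases the remainder is nonnegative. Thus
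\begin{equation}\label{eq:d1}
\E[\phi_\eta(y_1(t+1))-\phi_\eta(y_1(t))|\F_t]\ge-18\gamma_tR_t+c\min\{b_t^2/\eta,b_t\}\mathbf 1_{\{R_t\le2\eta\}} .
\end{equation}

\emph{Step 3: a joint potential.} Define
\[
W_t=y_2(t)-h_2'(1-\eps)-\tfrac1{36}\big(\phi_\eps(y_1(t))+\phi_{1/8}(y_1(t))\big).
\]
Then $W_1\le0$ and $|W_{t+1}-W_t|\le Cb_t$. If $W_t>0$, then $x_2(t)\ge1-\eps$. In that case \eqref{eq:d2} and \eqref{eq:d1} bound the conditional drift of $W_t$ by $I_1+I_2$, where
\begin{align*}
I_1&=\gamma_t(4\eps-2R_t)-c\min\{b_t^2/\eps,b_t\}\mathbf 1_{\{R_t\le2\eps\}},\\
I_2&=-\gamma_tR_t-c\min\{b_t^2,b_t\}\mathbf 1_{\{R_t\le1/4\}} .
\end{align*}
We have $I_2\le-cb_t^2$. This follows from $b_t^2\le K\gamma_t$ when $R_t>1/4$, and from $b_t\le K$ otherwise.

Next we show that $I_1\le C\eps^{k+1}$. If $R_t>2\eps$, then $I_1\le0$. Otherwise $\sigma_t\le2\eps$, so $\gamma_t\le2b_t\eps^{k/2-1}$ and
\[
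I_1\le8b_t\eps^{k/2}-c\min\{b_t^2/\eps,b_t\}.
\]
For $b_t\ge\eps$ this is nonpositive, provided $\eps_0$ is small. For $b_t<\eps$, maximizing the quadratic in $b_t$ gives $I_1\le C\eps^{k+1}$. Hence Lemma~\ref{lem:drift} applies to $W_t$ with $\delta=C\eps^{k+1}$.

\emph{Step 4: conclusion.} Let $S=\max\{h_1'(1/2),|y_1(1)|\}$. When one of the processes $\pm y_1(t)-S$ is positive, its drift is
\[
-18\gamma_t(1-\sigma_t)|x_1(t)|\le-4b_t^2/K.
\]
So Lemma~\ref{lem:drift} applies to both processes with $\delta=0$. Combining the three applications, for each $t\le T$ we have, with probability at least $1/2$, both $|y_1(t)|\le C$ and
\[
h_2'(x_2(t))-h_2'(1-\eps)\le C(1+T\eps^{k+1})\le C_1\eps^{1-q}.
\]
For $c_1=\exp(-C_1)$,
\[
h_2'(1-c_1\eps)-h_2'(1-\eps)\ge\int_{c_1\eps}^\eps s^{-q}\,ds\ge C_1\eps^{1-q}.
\]
On the event above we therefore have $x_2(t)\le1-c_1\eps$, and so $\mu_2(t)\le1-c_1\eps$. Since $\mu_2(t)\le1$ always, $\E[1-\mu_2(t)]\ge c_1\eps/2$ for every $t\le T$. This bound passes to weighted averages, and Jensen's inequality completes the proof.
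\end{proof}

\subsection{Regularizers That Keep the Euclidean Exponents}

A regularizer can lose the Euclidean exponents without being steep.

\begin{theorem}\label{th:holder}
\begin{enumerate}
\item[(a)] Let $d=1$ and $0<q<1$. If some tuning gives $\sup_{z\in A_1}\Err_t(\Gamma_z)=O(t^{-2/(k+q)})$, then $h_1'$ is H\"older continuous of order $1-q$.
\item[(b)] Let $d\ge1$ and $0\le q<1$, and let every $\nabla h_i$ be H\"older continuous of order $1-q$. Take \eqref{eq:tuning} with $\gamma_t$ multiplied by a constant $\gamma_0$ that is large enough in terms of $\nu$ and the regularizers. Then $\Err_t(\Gamma)=O(t^{-(2-q)/(k+q)})$. The bound is uniform over admissible games with a given $\nu$, a given Lipschitz constant of $M$, and given bounds for $|J_i|$ and $\|\nabla J_i\|$ on $A$.
\end{enumerate}
In particular, let $d=1$ and let the players share one regularizer. Every exponent below $2/k$ is attainable uniformly over each such class of games if and only if the derivative of the regularizer is H\"older continuous of every order below one.
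\end{theorem}

\begin{proof}
(a) In this part, constants may depend on the tuning. Apply \eqref{eq:sigma} and Proposition~\ref{prop:budget} with $\eps_t=Ct^{-1/(k+q)}$. Summing over dyadic blocks gives
\[
\sum_{t<T}\gamma_t\le C\eps_T^{-q},\qquad\sum_{t=1}^\infty b_t^2<\infty .
\]
For $d=1$, the score $y_1(t+1)$ is the projection of $y_1(t)-\gamma_tm_1(t)$ onto the closure of the range of $h_1'$. This projection is nonexpansive.

Run $\Gamma_z$ and $\Gamma_{z'}$ with the same directions $u(t)$. Write $\Delta$ for differences between the two runs, and put $\delta=|z-z'|$. Strong convexity gives $\Delta y_1\Delta x_1\ge0$ and $|\Delta x_1|\le C|\Delta y_1|$. By \eqref{eq:test} and \eqref{eq:noise},
\[
\E[\Delta m_1|\F_t]=(1-\sigma_t)\Delta x_1-\Delta z,\qquad\gamma_t|\Delta m_1|\le Cb_t(|\Delta y_1|+\delta).
\]
Thus $Y_t=(\delta^2+\E|\Delta y_1(t)|^2)^{1/2}$ satisfies $Y_1=\delta$ and $Y_{t+1}^2\le(1+Cb_t^2)(Y_t+\gamma_t\delta)^2$. It follows that $Y_T\le C\delta\eps_T^{-q}$.

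Suppose that $[l-\rho,l+2\rho]\subset A_1$. Take $z=l-\rho$ and $z'=l+2\rho$. Let $T$ be the first round with $\eps_T\le c\rho$, for a small constant $c$. Then $\eps_T$ is comparable to $\rho$. With probability at least $1/2$, the first run has $x_1(T)\le l$ and the second has $x_1(T)\ge l+\rho$. Hence
\[
h_1'(l+\rho)-h_1'(l)\le\sqrt2\,Y_T\le C\rho^{1-q}.
\]
Now let $[l,l+\rho]$ be any interval in the interior of $A_1$. The last bound applies to the intervals $[l+2^{-n-1}\rho,\,l+2^{-n}\rho]$, $n\ge1$, and to their mirror images about $l+\rho/2$. Summing the geometric series proves (a).

(b) H\"older continuity gives $D_t\le Cr_t^{2-q}$. Hence
\[
r_t^2\ge cD_t^{2/(2-q)}\ge c(\eps_t^qD_t-\eps_t^2),
\]
as one sees by comparing $D_t$ with $\eps_t^{2-q}$. By \eqref{eq:descent},
\[
\E D_{t+1}\le\Big(1-\frac{c\gamma_0}t\Big)\E D_t+\frac{C(\gamma_0+\gamma_0^2)\,\eps_t^{2-q}}t .
\]
For $c\gamma_0>1$, Chung's lemma (Appendix~\ref{app:chung}) gives $\E D_t=O(\eps_t^{2-q})$. The claim follows from $r_t^2\le CD_t$. All constants depend on the game only through the listed quantities.

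The last statement follows from (a) and (b) by letting $q\to0$.
\end{proof}

\subsection{Discussion}

The exponents in Theorem~\ref{th:lower}(b) tend to $1/3$ and $1/2$ as $q\to2$. So no one-point exponent above $1/3$ is valid for the mirror-descent class as a whole. The improvement from $1/3$ to $1/2$ in \cite{TK,DFR} depends on the geometry. The methods of \cite{Ba,Dong} do not contradict our bounds, as they change both the regularizer and the shape of the sampling distribution over time.

The games $\Gamma_v$ and $\Gamma^\star$ have a boundary equilibrium at which $M$ vanishes. In $\Gamma^\star$, the map $M$ is also not differentiable at that point. For the worst case at a given horizon, neither feature is needed. Replace $w$ by $x_2-1+\delta$, and then $\varrho$ by $\sqrt{\varrho^2+\delta^2}-\delta$. For small $\delta>0$ this gives infinitely smooth games with an interior equilibrium and the same bounds on the Jacobian of $M$. For fixed $T$ and a fixed tuning, the iterates depend continuously on $\delta$. Hence the bound of Theorem~\ref{th:horizon} holds for the supremum over these games as well.

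Our lower bounds concern the procedure of Section~\ref{sec:alg}. They do not cover step sizes that react to observed costs, or other update rules.

\section{Conclusion}\label{sec:concl}

With a steep regularizer and a deterministic tuning, payoff-based mirror descent cannot guarantee exponents above $2/5$ under one-point feedback or $2/3$ under two-point feedback. On polytopes the entropy attains both, and each Tsallis regularizer has strictly smaller exact exponents.

We do not know whether the constant in Theorem~\ref{th:upper} can be made uniform in the position of the equilibrium. It is also open whether the theorem extends to curved action sets, as in matrix exponential learning, and whether Theorem~\ref{th:holder}(a) holds in higher dimensions.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Each $J_i$ is bounded and Lipschitz on $A$, so $\|m(t)\|\le C/s_t$. Formula \eqref{eq:mean} is the divergence theorem in the variable $u_i$. Subtracting $J_i(\mu(t))$ does not change the mean, because $\E u_i=0$. The argument of $M_i$ in \eqref{eq:mean} lies in $A$ within distance $C\sigma_t$ of $x(t)$, which gives the bias bound.

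Write $x=x(t)$ and $x^+=x(t+1)$. The optimality condition of the update gives
\[
\ip{\nabla h(x^+)-\nabla h(x)+\gamma_tm(t)}{x'-x^+}\ge0.
\]
This holds for interior $x'$ by continuity of $\nabla h$, and hence for all $x'\in A$. Therefore
\begin{align*}
D_{t+1}&=D_t-D(x^+,x)+\ip{\nabla h(x^+)-\nabla h(x)}{x^+-a^*}\\
&\le D_t-c\|x^+-x\|^2-\gamma_t\ip{m(t)}{x^+-a^*}\\
&\le D_t-\gamma_t\ip{m(t)}{x-a^*}+Cb_t^2 .
\end{align*}
Put $\xi_t=-\gamma_t\ip{m(t)-\E[m(t)|\F_t]}{x-a^*}$. Since $\ip{M(x)}{x-a^*}\ge\nu r_t^2$, we have
\[
\ip{\E[m(t)|\F_t]}{x-a^*}\ge\nu r_t^2-C\sigma_tr_t\ge\tfrac\nu2r_t^2-C\sigma_t^2.
\]
This proves \eqref{eq:descent}. \qed

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Consider $\Gamma_p$ and put $S_t=y_1(t)-\nabla h_1(p)$. The hypotheses give $\E\|x_1(t)-p\|^2\le C\eps_t^2$ for large $t$. So $S_t\to0$ in probability, and \eqref{eq:score} holds with probability tending to one. Thus $\gamma_tm_1(t)\to0$ in probability, and \eqref{eq:noise} forces $b_t\to0$.

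By strong convexity, there is $r>0$ such that every subgradient of $h_1$ at a boundary point has distance at least $r$ from $\nabla h_1(p)$. Choose a smooth function $F\ge0$ that equals $\|S\|^2$ for $\|S\|\le r/2$ and is constant for $\|S\|\ge r$. Then
\[
F(S_{t+1})=F(S_t-\gamma_tm_1(t)).
\]
Indeed, the two arguments agree if $x_1(t+1)$ is interior. Otherwise $y_1(t+1)$ and $y_1(t)-\gamma_tm_1(t)$ are both subgradients at a boundary point, so both arguments have norm at least $r$.

Since $\nabla h_1$ is differentiable at $p$, and $F$ and $\nabla F$ are bounded,
\[
F(S_t)\le C\|x_1(t)-p\|^2,\qquad\|\nabla F(S_t)\|\le C\|x_1(t)-p\| .
\]

Take $t$ so large that $\gamma_t\|m_1(t)\|\le r/4$, and expand $F$ to first order at $S_t$. By \eqref{eq:noise}, the linear term has expectation at least $-C\gamma_t\eps_t^2$. On $\{\|S_t\|\le r/4\}$, the remainder equals $\gamma_t^2\|m_1(t)\|^2$, whose conditional mean is at least $cb_t^2$. On the complementary event, whose probability tends to zero, the remainder is at least $-Cb_t^2$. Hence, for large $t$,
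\[
\E F(S_{t+1})\ge\E F(S_t)-C\gamma_t\eps_t^2+cb_t^2 .
\]
Put $\tau=\sum_{n\le t<2n}\gamma_t$. Summing over the block and using $0\le\E F(S_t)\le C\eps_t^2$, we get
\begin{equation}\label{eq:block}
\sum_{n\le t<2n}b_t^2\le C\eps_n^2(1+\tau).
\end{equation}
On this block $s_t^2\le\eps_n^{k-2}$. Since $\gamma_t=b_ts_t$, the Cauchy--Schwarz inequality and \eqref{eq:block} give $\tau^2\le Cn\eps_n^k(1+\tau)$. So $\tau\le C(1+n\eps_n^k)$. Substituting this into \eqref{eq:block} proves the second bound. \qed

\section{Proofs of Propositions~\ref{prop:steep} and~\ref{prop:geom}}\label{app:geom}

The constraints of a bounded polytope are bounded on it, and their linear parts span the space. So a power regularizer is strongly convex. For interior $x$,
\[
\ip{\nabla h_1(x)}{x}=\sum_{\ell\in\mathcal L_1}\psi_q'(\ell(x))\,(\ell(x)-\ell(0)).
\]
We have $\ell(0)>0$, and $\psi_q'(s)\to-\infty$ as $s\to0$. So every summand is bounded below. Let $v$ be a boundary point and $\|x-v\|\le r$. Some constraint vanishes at $v$, and hence satisfies $\ell(x)\le Cr$. For small $r$, its summand is at least $c|\psi_q'(Cr)|$. As $\|x\|$ is bounded, Proposition~\ref{prop:steep} follows.

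The divergence $D(a^*,x)$ is the sum of the nonnegative terms
\[
\psi_q(\ell(a^*))-\psi_q(\ell(x))-\psi_q'(\ell(x))(\ell(a^*)-\ell(x)).
\]
For an active constraint, this term equals $\ell(x)^{2-q}/(2-q)$. This gives the first inequality of Proposition~\ref{prop:geom}. For an inactive constraint, the term is $O(\|x-a^*\|^2)$ near $a^*$. So $D(a^*,x)\le C\|x-a^*\|^{2-q}$ in a neighborhood of $a^*$, which gives the second inequality there. Outside that neighborhood $\|x-a^*\|$ is bounded below, and the inequality is immediate. \qed

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Hoeffding's lemma gives $\log\E[\exp(\lambda\xi_t)|\F_t]\le C\lambda^2\gamma_t\eps_t^2r_t^2$. Combine this with \eqref{eq:descent} and Proposition~\ref{prop:geom}. For some $c_2>0$ and every $\F_t$-measurable $\lambda\in[0,c\eps_t^{-2}]$, we obtain
\begin{equation}\label{eq:mgf}
\log\E\big[\exp(\lambda(D_{t+1}-D_t))\big|\F_t\big]\le-\lambda\gamma_t\big(c_2\min\{D_t,1\}^\beta-C\eps_t^2\big).
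\end{equation}
Set $\kappa=c_2/2$ and $\lambda_t=\kappa\eps_t^{q-2}$. For large $t$,
\[
1\le\lambda_t\le\lambda_{t+1}\le(1+1/t)\lambda_t\le c\eps_t^{-2}.
\]
For such $t$, the function $\Phi_t(s)=\lambda_t\min\{s,1\}+(s-1)_+$ is concave. Put $X_t=\Phi_t(D_t)$. By concavity of $\Phi_{t+1}$,
\[
X_{t+1}\le X_t+\frac{\lambda_t}t\min\{D_t,1\}+\lambda(D_{t+1}-D_t),
\]
where $\lambda=\lambda_{t+1}$ if $D_t\le1$, and $\lambda=1$ otherwise. We bound $L_t=\log\E[\exp(X_{t+1}-X_t)|\F_t]$ using \eqref{eq:mgf} and $\eps_t^{k+q}=1/t$.

If $D_t>1$, we use $\lambda_t/t=\kappa\gamma_t\eps_t^{2q-2}\le\kappa\gamma_t$. Since $t\gamma_t\to\infty$, for large $t$ we get
\[
L_t\le\gamma_t(\kappa-c_2+C\eps_t^2)\le-1/t .
\]
If $D_t\le1$, then $D_t^\beta=\eps_t^2(X_t/\kappa)^\beta$ and $\kappa/t\le\lambda_{t+1}\gamma_t\eps_t^2\le2\kappa/t$. So
\[
L_t\le(X_t+C-cX_t^\beta)/t .
\]
As $\beta>1$, this is at most $-1/t$ when $X_t$ exceeds a fixed constant, and at most $C/t$ otherwise.

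In both cases, for large $t$,
\[
\E\exp(X_{t+1})\le\exp(-1/t)\,\E\exp(X_t)+C/t .
\]
For each fixed $t$ the scores are bounded, and so is $D_t$. The recursion therefore gives $\sup_t\E\exp(X_t)<\infty$. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $F(w)=\cosh(\lambda w_+)$ with $0<\lambda\le1$. This function is continuously differentiable, and $F'=0$ on $(-\infty,0]$. Moreover, $\lambda(F-1)\le F'\le\lambda F$, and $F''\le\lambda^2F$ away from $0$. The increments of $W_t$ are at most $C_0K$ in absolute value. With $F_t=F(W_t)$, Taylor's formula therefore gives
\[
\E[F_{t+1}|\F_t]\le(1+\lambda\delta)F_t-c_0\lambda b_t^2(F_t-1)+C\lambda^2b_t^2F_t .
\]
Choose $\lambda$ so that $C\lambda\le c_0/2$ and $c_0\lambda K^2\le2$. Then $\pi_t=c_0\lambda b_t^2/2$ lies in $[0,1]$, and
\[
\E F_{t+1}\le(1+\lambda\delta-\pi_t)\E F_t+2\pi_t .
\]
Since $F_1=1$, induction gives $\E F_t\le2(1+\lambda\delta)^t$. As $F(w)\ge\exp(\lambda w)/2$, Markov's inequality yields
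\[
\Pr\{W_t>\lambda^{-1}\log24+t\delta\}\le1/6.
\]
This is the claim. \qed

\section{Chung's Lemma}\label{app:chung}

We use the following form of \cite[Section 2.2, Lemma 4]{Polyak}. Let $\alpha>\theta>0$. Suppose that $\omega_t\ge0$ and $\omega_{t+1}\le(1-\alpha/t)\omega_t+Ct^{-1-\theta}$ for all $t\ge1$. Then $\omega_t=O(t^{-\theta})$, with a constant that depends only on $\alpha$, $\theta$, $C$ and an upper bound for $\omega_1$.

\end{document}
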